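# Extreme z-scores in parametric models: total variation limits and exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outlier tests of Bagdonavičius and Petkevičius rest on the weak limit of a fixed number $s$ of largest z-scores. We extend their theorem to every $s=o(n)$. For estimators satisfying the usual monotonicity axioms of location and spread, we prove that the approximation holds in total variation. The only requirement on the model is finite Fisher information in the tail, and this requirement is necessary. Under further regularity conditions we find the leading term of the error, including its constant. For normal samples standardized by the median and $Q_n$, its exact order is $(s/n)\ln^2(n/s)$. For these estimators and six standard families, the error tends to zero if and only if $s=o(n)$.

***Keywords:*** Location-scale models; Extreme z-scores; Total variation; Robust estimators; Outlier tests

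## 1 Introduction

Many outlier tests are functions of the largest standardized observations. To calibrate them, one has to know how estimation of the parameters changes the joint law of these observations. For standardization by the sample mean and standard deviation, limit laws of the maximum were studied in [3, 10]. For robust procedures, Poisson limits for the number of false detections are given in [11]. Bagdonavičius and Petkevičius [1, Theorem 3.1] found the joint weak limit of the $s$ largest z-scores for fixed $s$ and $\sqrt n$-consistent estimators. Regression versions of their method are in [2, 16].

The theorem of [1] does not allow the number of inspected observations to grow, and it gives no bound for the error. Total variation bounds for a growing number of extremes are classical when the parameters are known [12, Chapter 5]. They do not transfer directly to z-scores, because robust estimators may depend on the extremes in a non-smooth way.

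We determine how many extreme z-scores may be treated as if the parameters were known, in which models this is possible, and how large the resulting error is. To our knowledge, neither the criterion of Theorem 3.2 nor the expansion of Theorem 3.3 has been obtained before.

Section 2 contains the definitions. Section 3 states the theorems and applies them to robust estimators and to testing. Section 4 relates them to earlier results. All proofs are in the Appendix.

## 2 Z-scores and monotone estimators

Let $X_j=\mu+\sigma Y_j$, $j=1,\dots,n$, where the $Y_j$ are independent copies of a variable $Y$ with known c.d.f. $F$ and density $f$. As in the proof in [1], the right endpoint is infinite: $\bar F=1-F>0$ everywhere. The z-scores are $\hat Y_j=(X_j-\hat\mu)/\hat\sigma$.

Write $Z_1>\dots>Z_n$ for the ordered $Y_j$ and $\hat Z_1>\dots>\hat Z_n$ for the ordered $\hat Y_j$. Let $P_{n,s}$ and $\hat P_{n,s}$ be the laws of $(Z_1,\dots,Z_s)$ and $(\hat Z_1,\dots,\hat Z_s)$, and set
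$$\Delta_{n,s}=\sup_A|\hat P_{n,s}(A)-P_{n,s}(A)|,$$
where $A$ runs over the Borel sets.

Let $\Gamma_i=E_1+\dots+E_i$, with i.i.d. standard exponential $E_j$, and put
$$\hat\Gamma_i=-\sum_{j<i}\ln F(\hat Z_j)-(n-i+1)\ln F(\hat Z_i).\tag{1}$$
By Rényi's representation [13], the same transformation of the $Z_i$ has exactly the law of $(\Gamma_i)$. Hence the total variation distance between $(\hat\Gamma_i)_{i\le s}$ and $(\Gamma_i)_{i\le s}$ is at most $\Delta_{n,s}$, with equality if $F$ is strictly increasing.

We call the estimators *monotone* if $\hat\mu=M-m\hat\sigma$ for a constant $m$, where $M$ and $\hat\sigma$ are Lipschitz functions on $\mathbf R^n$ with the following properties.

1. $M(a+cx)=a+cM(x)$ and $\hat\sigma(a+cx)=c\hat\sigma(x)$ for $a\in\mathbf R$, $c>0$. Also $\hat\sigma(x)>0$ when the coordinates are distinct.
2. $M$ is nondecreasing in each coordinate.
3. $\hat\sigma(x_1+\xi(x_1),\dots,x_n+\xi(x_n))\ge\hat\sigma(x)$ for every nondecreasing function $\xi$.

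These are sample versions of the location and spread axioms of Bickel and Lehmann [4]. The Lipschitz constants may depend on $n$. Examples of $M$ are the mean, the median, trimmed means and the Hodges–Lehmann estimator. Examples of $\hat\sigma$ are multiples of the standard deviation, the interquartile range, the median absolute deviation and $Q_n$.

## 3 New results

### 3.1 Limit theorems

Throughout, $s=s_n$ may be bounded or unbounded. We begin with hypotheses implied by those of [1].

**Condition A.**

a) The estimators are $\sqrt n$-consistent: $\hat\mu-\mu$ and $\hat\sigma-\sigma$ are $O_P(n^{-1/2})$.

b) $xf(x)/\sqrt{\bar F(x)}\to0$ as $x\to\infty$.

**Theorem 3.1.** *If Condition A holds and $s=o(n)$, then $(\Gamma_i)$ can be coupled with the sample so that*
$$\max_{i\le s}\Big|\sqrt{n\bar F(\hat Z_i)}-\sqrt{\Gamma_i}\Big|\xrightarrow{P}0 .$$

**Remark 1.** Suppose also that $n\bar F(b_n+a_nx)\to(1+\gamma x)^{-1/\gamma}$. For fixed $s$ it follows that the variables $(\hat Z_i-b_n)/a_n$ converge jointly to $(\Gamma_i^{-\gamma}-1)/\gamma$, read as $-\ln\Gamma_i$ if $\gamma=0$. This is Theorem 3.1 of [1]. The formula printed there for $\gamma>0$ is the case $\gamma=1$.

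Condition A alone cannot give convergence in total variation. Lowering $\hat\mu$ by less than $\hat\sigma/n$ makes $n\hat Z_1$ an integer, and then $\Delta_{n,s}=1$. For monotone estimators there is a complete answer.

**Condition B.** For some $x_0$, a version of $f$ is locally absolutely continuous on $[x_0,\infty)$, and $J(x_0)<\infty$, where
$$J(x)=\int_x^\infty\Big(1+y^2\frac{f'(y)^2}{f(y)^2}\Big)f(y)\,dy .$$

**Theorem 3.2.** *Let the estimators be monotone and $\sqrt n$-consistent.*

*a) If Condition B holds, then $\Delta_{n,s}\to0$ for every $s=o(n)$. If it also holds for the law of $-Y$, the same is true for the joint law of the $s$ largest and the $s$ smallest z-scores.*

*b) Let $\Delta'_{n,s}$ correspond to the pair $(M,e^{1/\sqrt n}\hat\sigma)$, which is also monotone and $\sqrt n$-consistent. If Condition B fails, then $\liminf(\Delta_{n,s}+\Delta'_{n,s})\ge1$ for some $s=o(n)$.*

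**Remark 2.** Neither a domain of attraction nor an expansion of the estimators is assumed. The second assertion of a) covers the $s$ largest absolute z-scores, without symmetry of $f$.

### 3.2 The exact rate

Set $r=\bar F/f$ and $\lambda(x)=x/r(x)$. For real $0<k<n$ put
$$t_k=F^{-1}(1-k/n),\qquad \lambda_k=\lambda(t_k),\qquad \varepsilon_k=\frac{k\lambda_k^2}{n}=\frac{t_k^2f(t_k)^2}{\bar F(t_k)} .$$
Thus $\varepsilon_k$ is the square of the ratio in Condition A b), evaluated at $t_k$. We write $\|\cdot\|_q$ for the $L^q$ norm.

**Condition C.** The estimators are monotone, and the following hold.

a) For large $x$, $f$ is positive and twice continuously differentiable. As $x\to\infty$, $r'(x)\to\gamma\in[0,\infty)$ and $r(x)r''(x)\to0$.

b) Either $M$ is the sample median, $F(m)=1/2$, and $f$ is positive and Lipschitz near $m$; or $M$ is the sample mean, $m=\mathbf EY$, and $Y$ has all moments.

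c) Outside an event of probability $O(n^{-2})$,
$$\ln\frac{\hat\sigma}{\sigma}=\frac1n\sum_j\psi(Y_j)+\frac\beta n+\frac1{n^2}\sum_{i\ne j}\Psi(Y_i,Y_j)+R_n,\qquad \|R_n\|_2=o(1/n).\tag{2}$$
Here $\beta$ is a constant, $\mathbf E\psi(Y)=0$, $\Psi$ is symmetric with $\mathbf E\Psi(x,Y)=0$, and both kernels have all moments. Moreover, $\psi(x)/\lambda(x)\to\kappa\in\mathbf R$ as $x\to\infty$.

Put $v=\mathbf E\psi(Y)^2$. For $z=(z_1,\dots,z_s)$ and $u=\bar F(z_s)$ define
$$\rho_1(z)=\frac{s-nu}{1-u},\qquad \rho_2(z)=\frac{(s-nu)^2-(n-s)u}{(1-u)^2}.$$

**Theorem 3.3.** *If Condition C holds and $s=o(n)$, then*
$$\sup_A\Big|\hat P_{n,s}(A)-\int_A\Big(1+\frac{(v-2\kappa)\lambda_s^2}{2n}\rho_2-\frac{\beta\lambda_s}{n}\rho_1\Big)dP_{n,s}\Big|=o(\varepsilon_s),\tag{3}$$
*and*
$$\frac{\Delta_{n,s}}{\varepsilon_s}=\frac1{4s}\mathbf E\Big|(v-2\kappa)\{(\Gamma_s-s)^2-\Gamma_s\}+2\beta\gamma(\Gamma_s-s)\Big|+o(1).\tag{4}$$
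*If $v\ne2\kappa$, then $\Delta_{n,s}$ has exact order $\varepsilon_s$ for $s=o(n)$. In that case, for an arbitrary sequence $1\le s\le n$, we have $\Delta_{n,s}\to0$ if and only if $s=o(n)$.*

**Remark 3.** If $\gamma=0$ or $s\to\infty$, the bias $\beta$ drops out:
$$\Delta_{n,s}=\big(c_s|v-2\kappa|+o(1)\big)\varepsilon_s,\qquad c_s=\frac{\mathbf E|(\Gamma_s-s)^2-\Gamma_s|}{4s}.$$
Here $c_1\approx0.235$, and $c_s\to(2\pi e)^{-1/2}\approx0.242$.

### 3.3 Robust estimators

Let $K$ be the c.d.f. of $|Y_1-Y_2|$ and $q_0=K^{-1}(1/4)$. Let $\hat q$ be the $[n(n-1)/8]$-th smallest of the distances $|X_i-X_j|$, $i<j$. The estimators used in [1] are the sample median $M$, with $m=F^{-1}(1/2)$, and the Rousseeuw–Croux estimator $\hat\sigma=Q_n=\hat q/q_0$ [14].

**Theorem 3.4.** *Let $f$ be positive and Lipschitz on $\mathbf R$ and satisfy Condition C a). Then the median and $Q_n$ satisfy Condition C, with*
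$$\psi(x)=\frac{1-4\{F(x+q_0)-F(x-q_0)\}}{2q_0K'(q_0)},\qquad \kappa=\frac{\gamma}{2q_0K'(q_0)} .$$
*All six families in Table 1 satisfy these hypotheses, and for each of them $v\neq2\kappa$.*

**Table 1.** Exact order of $\Delta_{n,s}$ for the families treated in [1]. Here $L=\ln(n/s)$.

| Family | $r(x)$, $x>0$ | $\gamma$ | $\varepsilon_s\sim$ |
|---|---|---|---|
| Normal | Mills' ratio | 0 | $4(s/n)L^2$ |
| Type I extreme value | $e^{-x}$ | 0 | $(s/n)L^2\ln^2L$ |
| Type II extreme value | $e^x(e^{e^{-x}}-1)$ | 0 | $(s/n)L^2$ |
| Logistic | $1+e^{-x}$ | 0 | $(s/n)L^2$ |
| Laplace | $1$ | 0 | $(s/n)L^2$ |
| Cauchy | $(1+x^2)\arctan(1/x)$ | 1 | $s/n$ |

### 3.4 A test for right outliers

Let $v^+_\alpha(s)$ be the upper $\alpha$ critical value of $\max_{i\le s}\{1-F_{\chi^2_{2i}}(2\Gamma_i)\}$, as in [1]. Using (1), declare that right outliers are present if
$$\max_{i\le s}\{1-F_{\chi^2_{2i}}(2\hat\Gamma_i)\}>v^+_\alpha(s).$$
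For every $\alpha$, the true level differs from $\alpha$ by at most $\Delta_{n,s}$. The same bound applies to any rule based on the $s$ largest z-scores and calibrated as if the parameters were known. Shape-scale families are covered by taking logarithms.

### 3.5 Illustrative example

Let $F$ be standard normal, so that $\lambda(x)\sim x^2$. For the median and $Q_n$ we have $\kappa=0$ and $v\approx0.61$ (see [14]). For every $s=o(n)$,
$$\Delta_{n,s}\sim4vc_s\,\frac sn\ln^2\frac ns .$$
For the mean and the standard deviation, Taylor's formula gives (2) with $\psi(x)=(x^2-1)/2$. Then $v=\kappa=1/2$ and
$$\Delta_{n,s}\sim2c_s\,\frac sn\ln^2\frac ns .$$
The coefficient $v-2\kappa$ in (3) has opposite signs in the two cases. Robust standardization adds dispersion to the extremes, whereas classical standardization removes some.

## 4 Comparison with known results

Theorem 3.1 contains the limit theorem of [1] and removes the restriction to fixed $s$. Theorems 3.2–3.4 replace weak convergence by convergence in total variation. For all six families of [1] and the robust estimators recommended there, they give the exact error and the largest possible range of $s$.

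The use of (1) matters for the rate. With affine normalization, the Gumbel approximation for a normal maximum has error of order at least $1/\ln n$, even for known parameters [9]. For fixed $s$, the level error of the test in Section 3.4 is $O(n^{-1}\ln^2n)$.

For normal samples and classical estimators, the vector of z-scores is uniform on a sphere. In this case Theorem 3.3 is an analogue, for the $s$ largest coordinates, of the Diaconis–Freedman bound for $s$ prescribed coordinates [7].

Bounding distances between image measures by integration by parts is a standard technique. See [5, 6] for background on such bounds. The additional observation used here is that monotonicity gives the relevant derivatives a sign, so that their $L^1$ norms are controlled by the estimation error alone. Theorem 3.2 b) uses the classical link between Fisher information and Hellinger differentiability [8, 15].

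## 5 Conclusion

Under finite Fisher information in the tail, any $o(n)$ extreme z-scores formed with monotone $\sqrt n$-consistent estimators are asymptotically indistinguishable from the true standardized extremes. In regular models the error is given by (3). These results are asymptotic and concern the null hypothesis. They do not address masking or swamping in contaminated samples.

## Appendix A. Proofs of the theorems

### Proof of Theorem 3.1

Since $s=o(n)$, we have $Z_s\to\infty$ in probability. Condition A a) then gives $\max_{i\le s}|\ln\hat Z_i-\ln Z_i|=O_P(n^{-1/2})$. By Condition A b), the derivative of $u\mapsto\bar F(e^u)^{1/2}$ tends to zero at infinity. Therefore
$$\max_{i\le s}\Big|\sqrt{n\bar F(\hat Z_i)}-\sqrt{n\bar F(Z_i)}\Big|\xrightarrow{P}0 .$$
Take $\Gamma_{n+1}$ independent of the sample and set $\Gamma_i=\Gamma_{n+1}\bar F(Z_i)$ for $i\le n$. These variables have the required joint law, and
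$$\max_{i\le s}\big|\sqrt{n\bar F(Z_i)}-\sqrt{\Gamma_i}\big|=\sqrt{\Gamma_s}\,\big|\sqrt{n/\Gamma_{n+1}}-1\big|=O_P(\sqrt{s/n}).\qquad\square$$

### A comparison lemma

From now on the estimators are monotone. By equivariance, take $\mu=0$ and $\sigma=1$. Replacing $Y$ by $Y-m$, we may also take $m=0$. This preserves $\Delta_{n,s}$ and Conditions B and C, and it changes $\lambda_s$ by a factor $1+o(1)$. Thus $\hat Z_i=(Z_i-M)/\hat\sigma$.

For $0<\delta\le1$ let $[x]_\delta$ be the point of $[-\delta,\delta]$ nearest to $x$. The statistics
$$\hat a=[M]_\delta,\qquad \hat b=[\ln\hat\sigma]_\delta$$
are bounded and Lipschitz. For a Lipschitz function $\xi$ put $D_\xi=\sum_j\xi(Y_j)\,\partial/\partial Y_j$. Almost everywhere,
$$D_\xi\hat a\ge0\ \text{ if }\xi\ge0,\qquad D_\xi\hat b\ge0\ \text{ if }\xi\text{ is nondecreasing},\qquad |D_\xi\hat b|\le\operatorname{Lip}\xi .\tag{5}$$
The first two statements follow from monotonicity. For the third, apply the second to $y\operatorname{Lip}\xi\pm\xi(y)$ and use Euler's identity $\sum_jY_j\,\partial\ln\hat\sigma/\partial Y_j=1$.

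Assume Condition B. Fix $\tau>\max(1,x_0)$ and let $\mathcal B=\sigma(Y_j\wedge\tau,\ j\le n)$. Given $\mathcal B$, the observations above $\tau$ are independent with density proportional to $f$. If $\xi$ vanishes on $(-\infty,\tau]$, then
$$\mathbf E(D_\xi H\mid\mathcal B)=\mathbf E(HS_\xi\mid\mathcal B),\qquad S_\xi=-\sum_j\frac{(\xi f)'(Y_j)}{f(Y_j)},\tag{6}$$
for every bounded Lipschitz function $H$ of these observations such that $D_\xi H$ is bounded below.

For $H$ of bounded support, (6) is integration by parts. In general, multiply $H$ by $\prod_j\min\{1,(2-Y_j/R)_+\}$ and let $R\to\infty$. The derivative $D_\xi$ of this product is at most $C\sum_j1\{Y_j>R\}$ in absolute value, so monotone and dominated convergence apply. In particular, $S_\xi$ is a sum of i.i.d. centred terms.

Let $\chi$ be a nondecreasing Lipschitz function, equal to $0$ on $(-\infty,\tau]$ and to $1$ for large arguments. Let $D_1,S_1$ correspond to $\xi=\chi$, and let $D_2,S_2$ correspond to $\xi=y\chi(y)$. Put
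$$L_1=\operatorname{Lip}\chi,\qquad L_2=L_1+\operatorname{Lip}(y\chi)\ge1 .$$
For $g\in C_c^\infty(\mathbf R^s)$ set
$$G(a,b)=g\big(e^{-b}(Z_1-a),\dots,e^{-b}(Z_s-a)\big).$$

**Lemma A.1.** *Let $w:\mathbf R^n\to[0,1]$ be Lipschitz, with $D_1w$ and $D_2w$ bounded. Suppose that for all $|a|,|b|\le\delta$ we have $|G(a,b)|\le w$, and that $\chi(Z_s)=1$ whenever the argument of $g$ lies in its support.*

*Let $a^*,b^*\in[-\delta,\delta]$ be $\mathcal B$-measurable. Put $A=\hat a-a^*$, $B=\hat b-b^*$ and $\Sigma_i=w|S_i|+|D_iw|$. Then*
$$|\mathbf EG(\hat a,\hat b)-\mathbf EG(a^*,b^*)|\le4\mathbf E\big[|B|(\Sigma_1+\Sigma_2)\big]+4\mathbf E\big[|A|(L_1w+L_2\Sigma_1+L_1\Sigma_2)\big].$$

*Proof.* Condition on $\mathcal B$, so that $a^*$ and $b^*$ are constants. Put $D=D_2-a^*D_1$, $S=S_2-a^*S_1$ and $\Sigma=\Sigma_1+\Sigma_2$. The function $(y-a^*)\chi(y)$ is nonnegative, nondecreasing and $L_2$-Lipschitz. By (5),
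$$D_1\hat a\ge0,\qquad D\hat a\ge0,\qquad 0\le D\hat b\le L_2,\qquad |D_1\hat b|\le L_1 .$$
Applying (6) to $wA$ and $wB$ gives
$$\mathbf E[wD_1\hat a]\le\mathbf E[|A|\Sigma_1],\qquad \mathbf E[wD\hat a]\le\mathbf E[|A|\Sigma],\qquad \mathbf E[wD\hat b]\le\mathbf E[|B|\Sigma].\tag{7}$$
For fixed $a,b$, the support assumption gives
$$D_1G=-\partial_aG,\qquad D_2G=-\partial_bG-a\,\partial_aG .\tag{8}$$

*Change of scale.* Let $H=\int_{b^*}^{\hat b}G(a^*,b)\,db$, so that $|H|\le w|B|$. By (8),
$$DH=G(a^*,\hat b)\,D\hat b-\{G(a^*,\hat b)-G(a^*,b^*)\}.$$
Hence (6) and (7) give
$$|\mathbf EG(a^*,\hat b)-\mathbf EG(a^*,b^*)|\le2\mathbf E[|B|\Sigma].\tag{9}$$

*Change of location.* Now let $H=\int_{a^*}^{\hat a}G(a,\hat b)\,da$, so that $|H|\le w|A|$. Consider the operator
$$\mathcal X=(1-D\hat b)D_1+(D_1\hat b)D .$$
Since $\mathcal X\hat b=D_1\hat b$, the terms with $\partial_bG$ cancel in the chain rule:
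$$\mathcal X[G(a,\hat b)]=-\{1-D\hat b+(a-a^*)D_1\hat b\}\,\partial_aG(a,\hat b).$$
With $I=G(\hat a,\hat b)-G(a^*,\hat b)$, integration over $a$ yields
$$I=I\,D\hat b+G(\hat a,\hat b)\,\mathcal X\hat a-\{AG(\hat a,\hat b)-H\}D_1\hat b-\mathcal XH .\tag{10}$$
We also have
$$\mathbf E\,\mathcal XH=\mathbf E\big[H\{(1-D\hat b)S_1+(D_1\hat b)S+D_{\chi^2}\hat b\}\big].\tag{11}$$
To prove (11), keep $H$ fixed and replace $\hat b$ elsewhere by a smooth function. The identity then follows from (6) and the relation $D_1D-DD_1=D_{\chi^2}$. Both sides contain only first derivatives of that function, and $H$ has bounded support in the observations above $\tau$. So the identity passes to $\hat b$ by mollification and dominated convergence.

Now use $|1-D\hat b|\le L_2$, $|D_{\chi^2}\hat b|\le2L_1$, (7) and (11). The expectations of the four terms on the right of (10) are bounded in absolute value, respectively, by
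$$2\mathbf E[|B|\Sigma],\quad \mathbf E[|A|(L_2\Sigma_1+L_1\Sigma)],\quad 2L_1\mathbf E[w|A|],\quad \mathbf E[|A|(L_2\Sigma_1+L_1\Sigma+2L_1w)].$$
Adding (9) and using $L_1\le L_2$ proves the lemma. $\square$

Below we use the fact that the variation of a finite signed measure on an open set $O$ is the supremum of its integrals against $g\in C_c^\infty(O)$ with $|g|\le1$.

### Proof of Theorem 3.2

a) Fix $T>0$ and $\tau>\max(1,x_0)$. Take
$$\delta=T/\sqrt n,\qquad \chi(y)=\min\{1,(y/\tau-1)_+\},\qquad a^*=b^*=0,\qquad w=1 .$$
Then $L_1\le1$, $L_2\le4$ and $\mathbf ES_i^2\le18nJ(\tau)$. For large $n$, the lemma applies to every $g$ with $|g|\le1$ supported in $O=\{z_s>3\tau\}$. It gives
$$|\mathbf EG(\hat a,\hat b)-\mathbf EG(0,0)|\le CT\big(\sqrt{J(\tau)}+n^{-1/2}\big)$$
with an absolute constant $C$. Since $s=o(n)$, we have $P_{n,s}(O)\to1$. Consequently
$$\limsup\Delta_{n,s}\le CT\sqrt{J(\tau)}+\limsup\mathbf P\{\max(|M|,|\ln\hat\sigma|)>T/\sqrt n\}.$$
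Let $\tau\to\infty$ and then $T\to\infty$.

For both tails, replace $\chi(y)$ by $\chi(|y|)$. Let $g$ depend on the $s$ largest and the $s$ smallest values, with support where the former exceed $3\tau$ and the latter are below $-3\tau$. Formula (6), without conditioning, holds for functions $\xi$ vanishing on $[-\tau,\tau]$.

The only inequality lost in the proof of the lemma is $D\hat a\ge0$. By (5), it can be replaced by $|D\hat a|\le D_\xi\hat a$ with $\xi(y)=|y|\chi(|y|)$. By (6), $\mathbf ED_\xi\hat a\le\delta\|S_\xi\|_2$. The same bound follows, with $J$ summed over the two tails.

b) Put $\theta=n^{-1/2}$. The z-scores of the second pair are $e^{-\theta}\hat Z_i$. By the triangle inequality, $\Delta_{n,s}+\Delta'_{n,s}$ is at least the total variation distance $d_{n,s}$ between $(Z_i)_{i\le s}$ and $(e^{-\theta}Z_i)_{i\le s}$. By a diagonal argument, it suffices to show that $d_{n,\lceil pn\rceil}\to1$ for each fixed $p\in(0,1)$.

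Choose $x>1$ with $\bar F(x)<p$. Under both laws, with probability tending to one, the top $\lceil pn\rceil$ values determine the order statistics of the sample censored from below at $x$. These order statistics are sufficient for the censored sample. It is therefore enough to prove $nh_n^2\to\infty$, where $h_n$ is the $L^2$ distance between the root densities of $Y\vee x$ and $(e^{-\theta}Y)\vee x$.

With $\phi(u)=\sqrt{e^uf(e^u)}$ we have
$$nh_n^2\ge\int_{\ln x}^\infty\Big(\frac{\phi(u+\theta)-\phi(u)}{\theta}\Big)^2du .$$
If the right side were bounded along a subsequence, weak compactness would show that $\phi$ has a weak derivative in $L^2(\ln x,\infty)$. Then $f$ would have a locally absolutely continuous version on $(x,\infty)$, with
$$\int_x^\infty(1+yf'/f)^2f\,dy=4\int_{\ln x}^\infty\phi'^2\,du<\infty .$$
This implies Condition B, a contradiction. $\square$

### Proof of Theorem 3.3

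Put $\eta=-\ln\bar F$, and let a dot denote $d/d\eta=r\,d/dy$. Condition C a) gives $1/\lambda=r/y\to\gamma$. The logarithmic derivatives of $1/r$ and $\lambda$ with respect to $\eta$ are $-r'$ and $r/y-r'$. The dot derivatives of these two expressions tend to zero. Thus $\dot\lambda,\ddot\lambda=o(\lambda)$, and the first two dot derivatives of $1/r$ are $O(1/r)$. In particular,
$$\ln\{\lambda(y)/\lambda(x)\}=o(\eta(y)-\eta(x))\quad\text{uniformly in }y>x\to\infty .\tag{12}$$

Let $1\le k=o(n)$. From (12) and $d\ln y/d\eta=1/\lambda$ we get, for fixed $c>0$,
$$\lambda_k=(n/k)^{o(1)},\qquad \varepsilon_k\to0,\qquad \lambda_{ck}\sim\lambda_k,\qquad \lambda_k\ln(t_k/t_{ck})\to\ln c .\tag{13}$$
Also, $\lambda_k$ is bounded away from zero.

Set $\delta=n^{-1/4}$, $\tau=t_{4k}$ and $p=4k/n$. Given $Y>\tau$, the variable $\eta(Y)-\eta(\tau)$ is standard exponential. So (12) implies
$$\lambda(Y)/\lambda_k\to1\quad\text{in every }L^q,\text{ conditionally on }Y>\tau .\tag{14}$$
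Since $yf'/f=-\lambda(1+r')$, Condition B holds.

Let $N=\#\{j:Y_j>\tau\}$, $\tilde N=(N-np)/(1-p)$ and $\mathcal T=\sigma(Y_j\vee\tau,\ j\le n)$. For each finite $q$ we have $\|N\|_q=O(k)$ and $\|\tilde N\|_q=O(\sqrt k)$.

**Step 1. Estimators that ignore the values above $\tau$.** We construct $\mathcal B$-measurable $a^*,b^*\in[-\delta,\delta]$, of order $n^{-1/2}$ in every $L^q$, such that in $L^2$
$$\hat a-a^*=o(\sqrt k\,t_k/n),\qquad \hat b-b^*=o(\sqrt k\,\lambda_k/n),\tag{15}$$
and
$$\begin{aligned}
\mathbf E(a^*\mid\mathcal T)&=o(\sqrt k\,t_k\lambda_k/n),\\
\mathbf E(b^*\mid\mathcal T)&=(\kappa\lambda_k\tilde N+\beta)/n+o(\sqrt k\,\lambda_k/n),\\
\mathbf E(b^{*2}\mid\mathcal T)&=v/n+o(1/n).
\end{aligned}\tag{16}$$

Let $\Theta$ be the sum of the first three terms in (2), and set $b^*=[\mathbf E(\Theta\mid\mathcal B)]_\delta$. In every $L^q$, the linear term is $O(n^{-1/2})$ and the degenerate quadratic term is $O(1/n)$. Truncation at $\delta$ therefore has an effect smaller than any power of $1/n$. The remainder $R_n$ and the exceptional event contribute $o(1/n)$ to $\|\hat b-b^*\|_2$.

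Conditioning the quadratic term on $\mathcal B$ or on $\mathcal T$ replaces $\Psi$ by another degenerate kernel. As $\tau\to\infty$, this kernel tends in $L^2$ to $\Psi$ in the first case and to $0$ in the second. So the quadratic term contributes $o(1/n)$ to (15) and (16).

Conditioning the linear term on $\mathcal B$ replaces $\psi(Y_j)$, for $Y_j>\tau$, by $\bar\psi=\mathbf E(\psi(Y)\mid Y>\tau)$. By (14), $\bar\psi=(\kappa+o(1))\lambda_k$, and the replacement changes the term by $o(\sqrt k\lambda_k/n)$ in $L^2$. Given $\mathcal T$, the new linear term has mean $\bar\psi\tilde N/n$ and variance $(n-N)n^{-2}\operatorname{Var}(\psi(Y)\mid Y\le\tau)$. The square of this mean is $O(\varepsilon_k/n)=o(1/n)$ in $L^2$. This proves the assertions about $b^*$.

If $M$ is the mean, then $\gamma=0$, because otherwise $\bar F$ is regularly varying and some moment is infinite. Hence $\lambda_k\to\infty$, and $Y/t_k\to1$ in $L^2$ conditionally on $Y>\tau$. Take $a^*=[\mathbf E(M\mid\mathcal B)]_\delta$. The computation for the linear term gives (15) and $\|\mathbf E(a^*\mid\mathcal T)\|_2=O(\sqrt k\,t_k/n)$, which is enough.

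If $M$ is the median, let $a^*$ be the median of the $Y_j\wedge\tau$, truncated at $\pm\delta$. It equals $\hat a$ on the event $\{N\le n/4\}$, whose complement has probability $O(e^{-cn})$. Let $U^*$ be the median of the $F(Y_j\wedge\tau)$. Central uniform order statistics have sub-Gaussian fluctuations of order $n^{-1/2}$, and $F^{-1}$ has a Lipschitz derivative near $1/2$. Therefore $a^*=(U^*-1/2)/f(0)+O(1/n)$ in $L^2$. On $\{N\le n/4\}$,
$$\mathbf E(U^*\mid\mathcal T)=\frac{(1-p)(n+1)}{2(n-N+1)}=\frac12+O\Big(\frac{1+|\tilde N|}{n}\Big).$$
Thus $\|\mathbf E(a^*\mid\mathcal T)\|_2=O(\sqrt k/n)$, which is again enough.

**Step 2. Replacing the estimators.** Let $g$ be smooth, with $|g|\le1$ and compact support in $\{z_1>\dots>z_s>t_k\}$. Take $\chi(y)=\chi_0(n\bar F(y)/k)$, where $\chi_0$ is a fixed smooth nonincreasing function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Each dot derivative of $\chi$ is bounded uniformly in $n$.

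We use one of two weights. In general we take $w=1$. If $g$ is supported in $\{z_s<t_{k/2}\}$, we may instead take
$$w=\min\{1,(8n\bar F(Z_s)/k-1)_+\}.\tag{17}$$
Since $\delta\lambda_k\to0$, (13) shows that the hypotheses of Lemma A.1 hold in both cases for large $n$. Put $p_w=\mathbf P(w>0)$. We write $\approx$ for equality up to $o(\varepsilon_k)p_w^{1/4}$, uniformly in $g$. By Hölder's inequality, a term that is $o(\varepsilon_k)$ in $L^{4/3}$ may be dropped, in this sense, from an expectation containing a factor $G(a,b)$.

For $\xi=\omega r$ we have $S_\xi=\sum_j(\omega-\dot\omega)(Y_j)$. Let $[\![\omega]\!]_q$ be the $L^q$ norm of $(|\omega|+|\dot\omega|+|\ddot\omega|)(Y)$ given $Y>\tau$. For $q\ge2$, the inequalities of Rosenthal and Minkowski give
$$\|S_{\omega r}\|_q\le C_q\sqrt k\,[\![\omega]\!]_q,\qquad \|D_{\tilde\omega r}S_{\omega r}\|_q\le C_qk\,[\![\omega]\!]_{2q}[\![\tilde\omega]\!]_{2q}.\tag{18}$$
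The operators $D_1$ and $D_2$ correspond to $\omega_1=\chi/r$ and $\omega_2=\chi\lambda$. Let $D_0,S_0$ correspond to $\omega_0=\chi$. By (13), (14) and the derivative bounds preceding (12),
$$[\![\omega_0]\!]_q=O(1),\qquad [\![\omega_1]\!]_q=O(\lambda_k/t_k),\qquad [\![\omega_2-\lambda_k\omega_0]\!]_q=o(\lambda_k).\tag{19}$$
Furthermore, $L_1$ and $|D_1w|$ are $O(\lambda_k/t_k)$, while $L_2$ and $|D_2w|$ are $O(\lambda_k)$. Hence
$$\|\Sigma_1\|_2=O(\sqrt k\lambda_k/t_k)\,p_w^{1/4},\qquad \|\Sigma_2\|_2=O(\sqrt k\lambda_k)\,p_w^{1/4}.$$
Lemma A.1 and (15) now give
$$\mathbf EG(\hat a,\hat b)\approx\mathbf EG(a^*,b^*).\tag{20}$$

**Step 3. Second-order expansion.** For $0\le u\le1$ put
$$\tilde a=\frac{a^*b^*}{e^{b^*}-1},\qquad a_u=a^*\frac{e^{ub^*}-1}{e^{b^*}-1},\qquad g_u=G(a_u,ub^*),$$
with the limiting values when $b^*=0$. Note that $\|\tilde a-a^*\|_2=O(1/n)$. Put
$$D_*=-\tilde aD_1-b^*D_2,\qquad S_*=-\tilde aS_1-b^*S_2 .$$
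Since $\partial_ua_u=\tilde a+b^*a_u$, (8) gives $\partial_ug_u=D_*g_u$. By (6),
$$\partial_u\mathbf E(g_uW\mid\mathcal B)=\mathbf E\big(g_u(WS_*-D_*W)\mid\mathcal B\big)\tag{21}$$
for every $W$ that is continuously differentiable in the observations above $\tau$. Taking $W=1$ and then $W=S_*$, we get
$$\mathbf Eg_1-\mathbf Eg_0=\mathbf E[g_0S_*]+\int_0^1(1-u)\,\mathbf E[g_u(S_*^2-D_*S_*)]\,du .$$

Now let $W=b^{*2}\lambda_k^2(S_0^2-D_0S_0)$. By (18) and (19), $\|S_*^2-D_*S_*-W\|_2=o(\varepsilon_k)$. In every $L^q$ we have $S_*=O(\sqrt{\varepsilon_k})$. Both $D_*S_0$ and $D_*D_0S_0$ are $O(\sqrt{k\varepsilon_k})$, because the dot derivatives of $\chi$ are bounded. Hence
$$\|WS_*-D_*W\|_2=O(\varepsilon_k^{3/2}).$$
By (21), $\mathbf E[g_uW]\approx\mathbf E[g_0W]$ uniformly in $u$. So
$$\mathbf Eg_1-\mathbf Eg_0\approx\mathbf E[g_0S_*]+\tfrac12\mathbf E[g_0W].$$
The variables $g_0$, $S_0,S_1,S_2$ and $D_0S_0$ are $\mathcal T$-measurable. Conditioning on $\mathcal T$ and using (16), (18) and (19), we obtain
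$$\mathbf Eg_1-\mathbf Eg_0\approx-\frac{\lambda_k}{n}\mathbf E\big[g_0S_0(\kappa\lambda_k\tilde N+\beta)\big]+\frac{v\lambda_k^2}{2n}\mathbf E\big[g_0(S_0^2-D_0S_0)\big].\tag{22}$$

These expectations can be computed exactly. On the support of $g$, the operator $D_0$ acts as $\mathcal D=-\sum_{i\le s}u_i\,\partial/\partial u_i$, where $u_i=\bar F(z_i)$. Under $P_{n,s}$ the $u_i$ have density proportional to $(1-u_s)^{n-s}$ on $0<u_1<\dots<u_s<1$. Integration by parts gives $\mathbf E\mathcal Dg=\mathbf E[g\rho_1]$. Since $\rho_1^2-\mathcal D\rho_1=\rho_2$, it also gives
$$\mathbf E\mathcal D^2g=\mathbf E[\rho_1\mathcal Dg]=\mathbf E[g\rho_2].$$
On the event $\{U<p\}$, where $U=\bar F(Z_s)$,
$$\mathbf E(\tilde N\mid Z_1,\dots,Z_s)=\frac1{1-p}\Big(s+(n-s)\frac{p-U}{1-U}-np\Big)=\rho_1 .$$
As $\tilde N$ is $\mathcal B$-measurable, (6) yields
$$\mathbf E[g_0S_0]=\mathbf E[g\rho_1],\qquad \mathbf E[g_0S_0\tilde N]=\mathbf E[g_0(S_0^2-D_0S_0)]=\mathbf E[g\rho_2].$$
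Together with (20) and (22), this proves
$$\mathbf EG(\hat a,\hat b)-\mathbf Eg\approx\mathbf E[g\Lambda_k],\qquad \Lambda_k=\frac{(v-2\kappa)\lambda_k^2}{2n}\rho_2-\frac{\beta\lambda_k}{n}\rho_1 .\tag{23}$$

**Step 4. Summation over the position of $z_s$.** Relation (23) holds along every sequence $k=o(n)$ with $k\ge s$. It is therefore uniform over $s\le k\le\sqrt{ns}$.

Let $Q$ be the law of $(e^{-\hat b}(Z_i-\hat a))_{i\le s}$. By Condition C and Markov's inequality, truncation at $\delta$ is active with probability $o(1/n)$. So the total variation distance between $Q$ and $\hat P_{n,s}$ is $o(1/n)=o(\varepsilon_s)$.

Let $k_j=2^jk_0$ for $0\le j\le j_n$, where $j_n$ is the last index with $k_j\le\sqrt{ns}$. Choose $k_0\in[16s,17s]$ so that $Q$ gives no mass to the hyperplanes $z_s=t_{k_j}$. Inside the cone $z_1>\dots>z_s$ consider the open sets
$$O_0=\{z_s>t_{k_0}\},\qquad O_j=\{t_{k_j}<z_s<t_{k_{j-1}}\},\quad 1\le j\le j_n .$$
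Apply (23) on $O_j$ with $k=k_j$, using $w=1$ for $j=0$ and the weight (17) otherwise. Denote the corresponding value of $p_w$ by $p_j$. For $j\ge1$, Chernoff's bound gives
$$P_{n,s}(O_j)\le p_j=\mathbf P\{\operatorname{Bin}(n,k_j/(8n))<s\}\le e^{-k_j/64}.$$
By (12), $\lambda_{k_j}/\lambda_s=2^{o(j+1)}$ uniformly in $j\le j_n$. Hence $\sum_j\varepsilon_{k_j}p_j^{1/4}=O(\varepsilon_s)$, and the errors in (23) add up to $o(\varepsilon_s)$.

The variable $U$ has the Beta$(s,n-s+1)$ law, so $\|\rho_1\|_2=O(\sqrt s)$ and $\|\rho_2\|_2=O(s)$. Replacing each $\Lambda_{k_j}$ by $\Lambda_s$ therefore costs at most
$$\sum_j\|\Lambda_{k_j}-\Lambda_s\|_2\,p_j^{1/2}=o(\varepsilon_s),$$
by dominated convergence. By (13) and the same Chernoff bound, the remaining set $\{z_s\le t_{k_{j_n}}\}$ has measure $O(e^{-c\sqrt n})$ under $Q$ and $P_{n,s}$. By the Cauchy–Schwarz inequality, the same holds under $|\Lambda_s|\,dP_{n,s}$. This proves (3).

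It follows that $\Delta_{n,s}=\frac12\mathbf E|\Lambda_s|+o(\varepsilon_s)$. To obtain (4), it suffices to consider subsequences on which $s$ is constant or $s\to\infty$. In the first case $nU\to\Gamma_s$ in law. In the second, both $(nU-s)/\sqrt s$ and $(\Gamma_s-s)/\sqrt s$ are asymptotically standard normal. In both cases $1/\lambda_s\to\gamma$, and the $L^2$ bounds give uniform integrability. This proves (4).

Finally, let $v\ne2\kappa$. The main term in (4) is positive for each $s$ and has a positive finite limit as $s\to\infty$. So $\Delta_{n,s}$ has exact order $\varepsilon_s$. Since this holds along every sequence $s=o(n)$, there are $c,p_0>0$ such that $\Delta_{n,s}\ge cs/n$ whenever $s\le p_0n$. As $\Delta_{n,s}$ is nondecreasing in $s$, it cannot tend to zero unless $s=o(n)$. $\square$

### Proof of Theorem 3.4

The map $x_j\mapsto x_j+\xi(x_j)$, with $\xi$ nondecreasing, does not decrease any pairwise distance. So the estimators are monotone. Condition C b) is immediate. We prove (2).

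Since $f$ is positive and Lipschitz, $K'(x)=2\int f(y)f(y+x)\,dy$ is positive and continuously differentiable for $x>0$. Let $K_n$ be the empirical c.d.f. of the pairwise distances. Almost surely $K_n(\hat q)=1/4+O(n^{-2})$.

Put $d=\hat q-q_0$. Hoeffding's inequality for U-statistics gives $\mathbf P(|d|>x)\le Ce^{-cnx^2}$ for $0<x\le q_0/2$. We may therefore work on the event $|d|\le\delta=n^{-1/4}$, and all norms below are restricted to it. In every $L^q$, $d=O(n^{-1/2})$.

Write the Hoeffding decomposition as $K_n=K+2\ell_n+V_n$, where
$$\ell_n(x)=\frac1n\sum_j\{F(Y_j+x)-F(Y_j-x)-K(x)\}$$
and $V_n(x)$ is a degenerate U-statistic with bounded kernel. Orthogonality of its terms gives
$$\mathbf E(V_n(x)-V_n(x'))^2\le C|x-x'|/n^2 .$$

Divide $[q_0-\delta,q_0+\delta]$ dyadically until the mesh is below $n^{-2}$. There are $O(\ln n)$ levels. Summing squared increments shows that the largest increment of $V_n$ at each level has $L^2$ norm $O(\sqrt\delta/n)$. Points between neighbouring nodes of the last level add only $O(n^{-2})$, because $K_n$ is monotone and $K+2\ell_n$ has a nonrandom Lipschitz constant. Hence
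$$\|V_n(\hat q)-V_n(q_0)\|_2=O(\sqrt\delta\,\ln n/n)=o(1/n).$$

Next, $\ell_n''(x)$ is an average of bounded centred i.i.d. variables. Thus
$$|\ell_n(\hat q)-\ell_n(q_0)-\ell_n'(q_0)d|\le|d|\int_{q_0-\delta}^{q_0+\delta}|\ell_n''(x)|\,dx,$$
and the right side is $O(\delta/n)$ in $L^2$. With all functions evaluated at $q_0$, we conclude that
$$K'd+\tfrac12K''d^2+2\ell_n+2\ell_n'd+V_n=o(1/n)\quad\text{in }L^2 .$$

Put $d_1=-2\ell_n/K'$. Then $\|d-d_1\|_2=O(1/n)$, and interpolation with higher moments gives $\|d-d_1\|_4=o(n^{-1/2})$. So $d$ may be replaced by $d_1$ in the quadratic terms, and
$$\ln Q_n=\frac{d_1}{q_0}-\frac{d_1^2}{2q_0^2}-\frac{\frac12K''d_1^2+2\ell_n'd_1+V_n}{q_0K'}+o(1/n)\quad\text{in }L^2 .$$
The first term is $n^{-1}\sum_j\psi(Y_j)$. A product of two averages of bounded centred variables equals a constant divided by $n$, plus a degenerate double sum as in (2), plus $O(n^{-3/2})$ in $L^2$. This proves (2). The value of $\kappa$ follows from $\psi(x)\to1/(2q_0K'(q_0))$ and $1/\lambda\to\gamma$.

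It remains to check the six families. Their densities are positive and Lipschitz. For the normal law, Condition C a) follows from $r'=xr-1=O(x^{-2})$ and $r''=r+xr'$. For the others it follows by differentiating the expressions in Table 1.

If $\gamma=0$, then $\kappa=0$. Also $v>0$, because $\psi$ has a nonzero limit at infinity. So $v\ne2\kappa$.

For the Cauchy law, $K(x)=\frac2\pi\arctan(x/2)$, so $q_0=2\tan(\pi/8)$ and $\kappa=\pi/\sqrt2$. The variable $\varphi=F(Y+q_0)-F(Y-q_0)$ has mean $1/4$ and satisfies $0\le\varphi\le\frac2\pi\arctan q_0<0.45$. Hence
$$v=\kappa^2(16\,\mathbf E\varphi^2-1)<0.8\,\kappa^2<2\kappa .\qquad\square$$
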